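# A Top-Down Proof of the Sum-of-Proof-Trees Theorem for First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sum-of-Proof-Trees Theorem of Grädel and Tannen says that, over a finite universe and in any commutative semiring, the value of a first-order sentence is the sum of the values of its proof trees. The proofs known to us work upwards from the literals. They decompose trees into tuples of subtrees and invoke the general distributive law for products of sums, which is itself a case of the theorem. We give a proof that works downwards from the root and needs neither step. Its single inductive step multiplies the definition of the semantics by a constant. The description of dual-indeterminate provenance polynomials by proof trees follows by comparing coefficients.

## 1 Introduction

**Semiring provenance** replaces the truth values of atomic facts by elements of a commutative semiring, in order to record how a result depends on these facts. It was introduced for positive database queries by Green, Karvounarakis, and Tannen [7], and extended to full first-order logic by Grädel and Tannen [4, 6]. The meaning of the resulting values is explained by the *Sum-of-Proof-Trees Theorem* [6, Sect. 3.5]: over a finite universe, the value of a sentence is the sum of the values of its proof trees. The explanations and repairs developed in [6] rest on this result.

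**Bottom-up proofs.** The theorem is proved in [6] by induction on the sentence, with one case for each connective and quantifier. The simplest earlier proof that we know is that of the corresponding theorem for acyclic games [5, Theorem 9], which has one inductive case for each player. In both, the work lies in the multiplicative case. One identifies a tree with the tuple of its immediate subtrees, checks that its value is the product of their values, and applies the law

$$
\prod_{i\in I}\ \sum_{j\in J_i} s_{ij}\;=\;\sum_{f\in\prod_i J_i}\ \prod_{i\in I} s_{i,f(i)} . \tag{D}
$$

Corresponding identities are classical for parse trees of arithmetic circuits [8, 9] and in semiring parsing [3]. A recent variant for probabilistic circuits is again proved bottom-up [11, Lemma 5.5].

**Growing trees from the root.** We remove this multiplicative case. We allow a tree to stop at arbitrary subformulae, and give it the product of the values of its leaves. Expanding one leaf in all possible ways does not change the total value, by the definition of the semantics. The expansion starts with the sentence alone and ends with its evaluation trees. The earlier proofs are not difficult, so the gain is modest; Sect. 4 says exactly what is saved.

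The device has well-known ancestors. In search on and-or graphs, a partial tree stands for the set of its completions, and this set is split by expanding a leaf; see Nau, Kumar, and Kanal [10]. For weighted grammars, it is familiar that the total weight of the derivations from a sentential form is the product of the weights of its symbols. Our contribution is to take the analogous fact as the induction hypothesis. We have not seen the theorem proved in this way, although so elementary an argument may be folklore.

## 2 First-Order Sentences over Commutative Semirings

### 2.1 Interpretations

Throughout, $\mathcal S=(S,+,\cdot,0,1)$ is a commutative semiring. It may have divisors of $0$, and it need not be naturally ordered. We fix a finite relational vocabulary $\tau$ and a finite, non-empty universe $A$, and write $\mathrm{Lit}_A(\tau)$ for the set of literals $R\bar a$ and $\neg R\bar a$ over $A$.

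**Definition 1.** An *$\mathcal S$-interpretation* is a function $\pi:\mathrm{Lit}_A(\tau)\to S$. A literal $L$ has the value $\pi[\![L]\!]:=\pi(L)$. An equality or inequality between elements of $A$ has the value $1$ if it is true and $0$ if it is false. Further,

$$
\begin{aligned}
\pi[\![\varphi\lor\vartheta]\!]&:=\pi[\![\varphi]\!]+\pi[\![\vartheta]\!], &
\pi[\![\exists y\,\varphi(y)]\!]&:=\sum_{b\in A}\pi[\![\varphi(b)]\!],\\
\pi[\![\varphi\land\vartheta]\!]&:=\pi[\![\varphi]\!]\cdot\pi[\![\vartheta]\!], &
\pi[\![\forall y\,\varphi(y)]\!]&:=\prod_{b\in A}\pi[\![\varphi(b)]\!].
\end{aligned}
$$

As in [6], negation is handled by passing to negation normal form. The value and the trees of a sentence are those of its normal form, so we assume that all sentences are written in this form.

### 2.2 Evaluation trees

Let $U$ be the syntax tree of a sentence $\psi$, with its quantifiers unfolded over $A$. Thus the root is $\psi$, a node $\varphi\lor\vartheta$ or $\varphi\land\vartheta$ has the children $\varphi$ and $\vartheta$, and a node $\exists y\,\varphi(y)$ or $\forall y\,\varphi(y)$ has one child $\varphi(b)$ for each $b\in A$. Literals, equalities and inequalities are *terminal*. Different occurrences of a formula are different nodes. The tree $U$ is finite.

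A *choice* at a non-terminal node $u$ is a set of children of $u$. It consists of any one child in the case of $\lor$ and $\exists$, and of all children in the case of $\land$ and $\forall$. The choices at $u$ are non-empty and pairwise disjoint, and the four clauses of Definition 1 read

$$
\pi[\![u]\!]\;=\;\sum_{C\text{ a choice at }u}\ \ \prod_{v\in C}\pi[\![v]\!]. \tag{1}
$$

**Definition 2.** A *partial tree* is a subtree $P$ of $U$, containing the root, in which the children of every inner node form a choice. We identify $P$ with its set of nodes and put

$$
\pi(P):=\prod_{v\text{ a leaf of }P}\pi[\![v]\!].
$$

An *evaluation tree* is a partial tree whose leaves are all terminal. A *proof tree* is an evaluation tree $\mathcal T$ with $\pi(\mathcal T)\neq0$. The set of proof trees is denoted by $T(\psi)$.

These are the evaluation trees and proof trees of [6], with two points of reading. The displayed valuation in [6, Sect. 3.5] has a sum over literals, a misprint for the product used in the proof there and in [6, Sect. 5.2]. Also, we explicitly admit equalities and inequalities as leaves, as does the example in [6, Sect. 4.2].

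### 2.3 The sum of proof trees

**Theorem 1** (Grädel and Tannen). *For every commutative semiring $\mathcal S$, every $\mathcal S$-interpretation $\pi$ over a finite, non-empty universe, and every sentence $\psi\in\mathrm{FO}(\tau)$,*

$$
\pi[\![\psi]\!]=\sum_{\mathcal T\in T(\psi)}\pi(\mathcal T).
$$

*Proof.* Let $\mathcal T$ range over all evaluation trees. We show, by induction on the number of nodes of $U$ outside $P$, that every partial tree $P$ satisfies

$$
\pi(P)=\sum_{\mathcal T\supseteq P}\pi(\mathcal T). \tag{2}
$$

If all leaves of $P$ are terminal, then no node of $P$ can receive a further child, so $\mathcal T=P$ is the only term.

Otherwise, pick a non-terminal leaf $u$. For each choice $C$ at $u$, the partial tree $P\cup C$ is larger than $P$, and its leaves are those of $P$ with $u$ replaced by the nodes of $C$. Hence

$$
\pi(P)\;=\;\sum_{C}\pi(P\cup C)\;=\;\sum_{C}\ \sum_{\mathcal T\supseteq P\cup C}\pi(\mathcal T)\;=\;\sum_{\mathcal T\supseteq P}\pi(\mathcal T).
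$$

The first equality is (1), multiplied by the values of the other leaves of $P$. The second is the induction hypothesis. The third holds because every $\mathcal T\supseteq P$ contains $u$, and therefore exactly one choice at $u$.

The theorem is (2) for the tree that consists of the root alone, with the zero terms omitted. ∎

### 2.4 A sanity check

Let $\psi=\forall x\exists y\,Exy$ and $A=\{a,b\}$, and give $Eaa,Eab,Eba,Ebb$ the values $p,q,r,s$. Expanding first the root, then $\exists y\,Eay$, and then $\exists y\,Eby$ yields

$$
\pi[\![\psi]\!]=(p+q)(r+s)=p(r+s)+q(r+s)=pr+ps+qr+qs .
$$

The summand $p(r+s)$ is the value of the partial tree with the leaves $Eaa$ and $\exists y\,Eby$. Its two completions have the values $pr$ and $ps$.

For an arbitrary finite $A$, the evaluation trees of this sentence correspond to the functions $f:A\to A$, and Theorem 1 becomes

$$
\prod_{a\in A}\sum_{b\in A}\pi(Eab)=\sum_{f:A\to A}\ \prod_{a\in A}\pi\bigl(E\,a\,f(a)\bigr).
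$$

Up to padding with zeros and ones, this is the law (D). The bottom-up proofs thus take the theorem for $\forall x\exists y\,Exy$ as given, whereas the proof above establishes it along with all other cases.

## 3 Provenance Polynomials with Dual Indeterminates

The second theorem of [6], stated in its Sect. 5.2, is an application of the first. We derive it for completeness.

Let $X$ be a set of *tokens*, and let $\bar X=\{\bar p:p\in X\}$ be a disjoint copy. Call a monomial over $X\cup\bar X$ *consistent* if it contains no complementary pair $p,\bar p$. The semiring $\mathbb N[X,\bar X]$ consists of the $\mathbb N$-linear combinations of consistent monomials. These are added and multiplied as polynomials, and inconsistent monomials are then deleted. Equivalently, it is the quotient of $\mathbb N[X\cup\bar X]$ by the equations $p\bar p=0$.

**Corollary 1.** *Let $A$ be finite and non-empty, and let $\pi:\mathrm{Lit}_A(\tau)\to\mathbb N[X,\bar X]$ take its values in $X\cup\bar X\cup\{0,1\}$. For every sentence $\psi$, the following hold.*

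1. *An evaluation tree is a proof tree if, and only if, no leaf has the value $0$ and no two leaves carry complementary tokens.*
2. *The coefficient of a consistent monomial $x_1^{m_1}\cdots x_k^{m_k}$ in $\pi[\![\psi]\!]$ is the number of proof trees that have exactly $m_i$ leaves of value $x_i$, for each $i$, and whose other leaves have the value $1$.*
3. *$\pi[\![\psi]\!]=0$ if, and only if, $\psi$ has no proof tree.*

*Proof.* The product of the leaf values is $0$ if a factor is $0$ or two factors are complementary. Otherwise it is the consistent monomial, with coefficient $1$, that lists the tokens at the leaves with their multiplicities. This proves the first claim. The other two follow by comparing coefficients in Theorem 1. ∎

The hypothesis covers all provenance-tracking interpretations of [6], and in particular the model-compatible ones.

## 4 Other Approaches to the Theorem

**What is saved.** The three proofs compare as follows.

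| | Formulae [6] | Games [5] | Sect. 2.3 |
|---|---|---|---|
| Inductive cases, besides the base | 4 | 2 | 1 |
| Bijection between trees and tuples of subtrees | needed | needed | none |
| Leaf counts, to factor the value of a tree | needed | needed | none |
| Form of distributivity | (D) | (D) | $c\sum_j s_j=\sum_j cs_j$ |

The first row is partly a matter of notation, since (1) can also merge the cases of a bottom-up proof. Such a proof still has to pass from trees to tuples, factor their values, and apply (D), whose own proof is a further induction. In Sect. 2.3 only one sum is opened at a time, and the only combinatorial fact is that the completions of $P$ are partitioned by their choice at $u$. The cost is one relaxed definition: leaves need not be terminal.

**Divisors of zero.** The proof in [6] identifies $T(\varphi\land\vartheta)$ with $T(\varphi)\times T(\vartheta)$. This is not literally correct in $\mathbb N[X,\bar X]$. For $A=\{a\}$, $\pi(Ra)=p$ and $\pi(\neg Ra)=\bar p$, each of $\exists x\,Rx$ and $\exists x\,\neg Rx$ has a proof tree, but their conjunction has none. The slip is harmless, because the surplus terms are $0$. It does not arise if one sums over all evaluation trees, as is done above and in [5].

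**Games.** The saving does not come from proving less than [5, Theorem 9]. That theorem concerns a finite acyclic game whose moves $uv$ also carry values $h(uv)$. Let $U$ be the unravelling of the game. A choice is one successor at a position of the given player, and all successors at a position of the opponent, so the evaluation trees are the strategies. The valuation of positions is defined by (1), with $h(uv)\cdot\pi[\![v]\!]$ in place of $\pi[\![v]\!]$. If the values of the edges of $P$ are included as factors of $\pi(P)$, the proof of (2) applies unchanged.

**Infinite universes.** Like the theorem in [6], our result is restricted to finite universes, and the induction uses that $U$ is finite. Infinite universes require infinitary semiring operations. For these we refer to [2], and for a recent use of evaluation strategies in the model theory of semiring semantics to [1].
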